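# THE MINIMAX REGRET OF CONTEXTUAL MATCHMAKING UNDER LST

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online matchmaking in which up to $N$ pairs are formed in each of $T$ rounds, strengths are linear in $d$ observed features, and a pair costs its strength gap. El Ferchichi, Lerasle and Perchet (2026) obtained regret $\tilde O(\sqrt{dNT}+dN)$. We determine the minimax regret for all $d,N\ge2$ and $T\ge1$, up to a factor that depends only on the comparison function. For long horizons it is $\sqrt{dNT\log(1+\sqrt{NT}/d)}$, and a sorting-based algorithm attains it. For large populations, both terms of the earlier bound improve polynomially. In fixed dimension with $T\le N$, the rate is $T^{d/(2d-1)}(N\log N)^{(d-1)/(2d-1)}+N^{1-1/d}$. The upper bounds allow adaptively chosen features and need no spanning assumption.

## 1 INTRODUCTION

**Background and Motivation:** A gaming platform must pair everyone who is online, and it learns about skill only from the games it arranges. El Ferchichi et al. (2026) formalized this problem under contextual *linear stochastic transitivity* **(LST)**. Their main theorem bounds the expected regret of Sup-Matchmaking by

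$$O\Big(\frac{L}{\kappa^2}\Big[\sqrt{dK}(\log NT)^{3/2}+dN(\log NT)^{5/2}\Big]\Big).\tag{1}$$

Here $K\le NT$ is the total number of pairs, and $\kappa\le L$ bound the slope of the comparison function. The theorem assumes that the features of every round contain a fixed well-conditioned basis. They also give an $\Omega(\sqrt{dK})$ lower bound, by a construction that requires $T>4Nd$.

This leaves a gap in the logarithms and in $L/\kappa$. It also leaves open the case of more players than rounds, where $dN$ dominates (1). In that case geometry helps the learner: a large population in $\mathbb R^d$ contains many similar players, who can be paired cheaply before much is known. We quantify this effect and close these gaps.

**Organization of the paper:** Section 2 gives the model and the rate, and Section 3 discusses earlier work. Section 4 presents an efficient algorithm that is optimal for long horizons. Section 5 presents an algorithm that is optimal in every regime, followed by the lower bound. Proofs are in the supplementary materials.

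## 2 PROBLEM SETTING AND NOTATIONS

**Notations:** We write $\|x\|_A=\sqrt{x^\top Ax}$ and $b_\pm=\max(\pm b,0)$. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

**Model:** Round $t$ reveals $2k_t\le2N$ players with features $x_{t,i}\in\mathbb R^d$, where $\|x_{t,i}\|\le1$. Their strengths are $\langle\theta^*,x_{t,i}\rangle$ for an unknown $\theta^*$. The learner chooses a perfect matching $M_t$. An oriented pair $e=(i,j)$ has contrast $z_e=x_{t,i}-x_{t,j}$. For each $e\in M_t$ the learner observes

$$Y_e\sim\mathrm{Ber}\big(F(\langle\theta^*,z_e\rangle)\big).$$

These outcomes are independent given the past and $M_t$. The function $F:\mathbb R\to[0,1]$ is known and nondecreasing, with $F(-b)=1-F(b)$. The sizes $k_t$ are fixed in advance, and $K=\sum_tk_t$. The learner knows $N$ and $T$.

**Matching Cost:** Under a parameter $\theta$, a matching of the current players costs $C_\theta(M)=\sum_{e\in M}|\langle\theta,z_e\rangle|$. Its regret is $\mathrm{reg}_\theta(M)=C_\theta(M)-\min_{M'}C_\theta(M')$, where $M'$ ranges over perfect matchings.

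**Problem Statement and Objective:** The cumulative regret is $R_T=\sum_t\mathrm{reg}_{\theta^*}(M_t)$. The minimax regret is $\mathfrak R=\inf\sup\mathbb E[R_T]$. The infimum is over randomized policies, and the supremum is over $\|\theta^*\|\le1$ and fixed sequences of players. Throughout, $d,N\ge2$, since otherwise $\mathfrak R=0$.

**Main Results:** Let $\Gamma=d\log(1+\sqrt{NT}/d)$, so that $1\le\Gamma\le\sqrt{NT}$, and let $\ell=\min(d,\log_2N)$. Define

$$\mathcal R_1=\sqrt{\Gamma NT}\,\min\Big(1,\frac{T}{N\Gamma}\Big)^{\frac1{4d-2}},\qquad \mathcal R_2=\frac{N^{1-1/d}}{\ell}\sqrt{\min(d,T\ell)}.\tag{2}$$

Suppose that $F'$ is positive and Lipschitz on $[-2,2]$, as in the Bradley–Terry–Luce and Thurstone models. Theorems 5.1 and 5.3 give

$$c_F(\mathcal R_1+\mathcal R_2)\le\mathfrak R\le C_F(\mathcal R_1+\mathcal R_2),$$

with positive constants that depend only on $F$. Three special cases follow.

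| Regime | Order of $\mathfrak R$ |
|---|---|
| $T\ge N\Gamma$ | $\sqrt{\Gamma NT}$ |
| $d\ge\log_2N$ | $\sqrt{\Gamma NT}+\frac{N}{\log N}\sqrt{\min(d,T\log N)}$ |
| $d$ fixed, $T\le N\Gamma$ | $T^{\frac d{2d-1}}(N\log N)^{\frac{d-1}{2d-1}}+N^{1-\frac1d}$ |

The efficient algorithm of Section 4 attains the first row, and it attains the second up to a factor $\log N$. The algorithm that covers all regimes is not claimed to be efficient.

## 3 RELATED WORKS

**Matchmaking and Dueling Bandits:** To our knowledge, (1) is the best previous bound for this problem. A non-contextual version appears in El Ferchichi et al. (2024). Contextual dueling bandits (Saha, 2021; Bengs et al., 2022) choose one pair per round and seek a best arm. For logistic bandits, Bae and Lee (2026) obtain $\tilde O(\sqrt{dT})$ regret without context diversity.

**Contextual Combinatorial Bandits:** Simultaneous decisions also produce additive terms in linear semi-bandits (Takemura et al., 2021) and batched bandits (Han et al., 2020). Our first algorithm uses inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Qin and Zhang (2026) extend that method to semi-bandits. Their bound grows with the number of base arms, which would be of order $N^2$ here, and it requires observed rewards. Our second algorithm follows the information-ratio method (Russo and Van Roy, 2014) in its worst-case forms (Lattimore and Szepesvári, 2020; Foster et al., 2021).

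**Estimation and Lower Bounds:** We use an implicit online update, as in Kulis and Bartlett (2010) and Faury et al. (2022). Trace potentials that complement the log-determinant appear in Carpentier et al. (2020) and Cai et al. (2026). Our lower bound takes geometrically growing features from Li et al. (2019) and fresh orthogonal directions from Han et al. (2020). It also bounds the information gained by the cost paid, in the spirit of Rusmevichientong and Tsitsiklis (2010).

**Geometric Matchings:** The order $N^{1-1/d}$ of worst-case Euclidean matchings is classical (Supowit et al., 1983). Repeatedly choosing a closest pair in a changing metric is an idea of Chazelle and Welzl (1989). Here the metric is determined by what the pairs already chosen will reveal.

## 4 SORT-AND-SWAP

### 4.1 Link between Ranking and Matching

Label the players $1,\dots,2k$ in any order, and let $M_\emptyset=\{\{1,2\},\{3,4\},\dots\}$. For $S\subseteq\{2,4,\dots,2k-2\}$, obtain $M_S$ from $M_\emptyset$ as follows. For each maximal run $i,i+2,\dots,j$ in $S$, rematch the players $i-1,\dots,j+2$ as

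$$\{i,i+1\},\ \{i+2,i+3\},\ \dots,\ \{j,j+1\},\ \{i-1,j+2\}.$$

Different runs involve disjoint players, so $M_S$ is a perfect matching.

**Lemma 4.1.** *Let $b_i=\langle\theta,x_{i+1}-x_i\rangle$. Then*

$$\mathrm{reg}_\theta(M_S)\le2\sum_{i=1}^{2k-1}(b_i)_-+2\sum_{i\in S}|b_i|.$$

Thus only inversions between neighbors matter, and any two neighbors can be compared at a price proportional to their gap.

### 4.2 The Algorithm

Let $B$ be a known bound on $\|\theta^*\|$, and let $\Phi(b)=\int_0^bF$. Both algorithms start from $w_1=0$ and $V_1=\lambda I$, and update

$$\begin{aligned}w_{t+1}&=\operatorname*{argmin}_{\|w\|\le B}\ \frac12\|w-w_t\|_{V_t}^2+\frac1\kappa\sum_{e\in M_t}\big[\Phi(\langle w,z_e\rangle)-Y_e\langle w,z_e\rangle\big],\\ V_{t+1}&=V_t+\sum_{e\in M_t}z_ez_e^\top.\end{aligned}\tag{3}$$

**Algorithm 1** SORT-AND-SWAP. In round $t$:

1. Sort the players by increasing $\langle w_t,x_i\rangle$, and set $a_i=\langle w_t,x_{i+1}-x_i\rangle$.
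2. Set $p_i=\epsilon_t/(2\max(\epsilon_t,a_i))$.
3. Draw $U$ uniformly from $[0,1]$, and play $M_S$ for $S=\{i\text{ even}:U\le p_i\}$.
4. Apply (3).

A round takes one sort and one convex minimization in $d$ variables.

### 4.3 Theoretical Analysis

**Assumption 4.2.** *We have $\|\theta^*\|\le B$, and $F$ is continuously differentiable on $[-2B,2B]$ with $F'\ge\kappa>0$ there.*

This implies $4\kappa B\le1$. For $B=\|\theta^*\|=1$, the largest valid $\kappa$ is the one in (1). Set

$$\lambda=\frac{d}{\kappa^2B^2}\log\Big(1+\frac{\kappa B\sqrt{NT}}d\Big),\qquad\epsilon_t=2B\sqrt{\frac{\lambda}{k_1+\dots+k_t}}.$$

**Theorem 4.3.** *Under Assumption 4.2, even for adaptively chosen features, Algorithm 1 satisfies*

$$\mathbb E[R_T]\le\frac{19}\kappa\sqrt{dK\log\Big(1+\frac{\kappa B\sqrt{NT}}d\Big)}+17BN\sqrt{\min(d,T)}.$$

**Ideas of Proof:** Fix a round with state $(w,V)$. For a possibly partial matching $M$, let $V_M=V+\sum_{e\in M}z_ez_e^\top$. We measure progress in three ways:

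$$P_\theta(M)=\|w-\theta\|^2_{V-VV_M^{-1}V},\quad h(M)=\log\frac{\det V_M}{\det V},\quad\tau(M)=\operatorname{tr}(V^{-1}-V_M^{-1}).$$

Write $P_t,h_t,\tau_t$ for their values at $\theta^*$ and $M_t$. Lemma 4.1 lets us charge regret to these quantities, and their totals are bounded.

**Lemma 4.4.** *Let $\mathcal H=d\log(1+4NT/(d\lambda))$. Under Assumption 4.2, for any $\lambda>0$ and any policy, the update (3) gives*

$$\sum_th_t\le\mathcal H,\qquad\sum_t\tau_t\le\frac d\lambda,\qquad\mathbb E\sum_tP_t\le\lambda B^2+\frac{\mathcal H}{4\kappa^2}.$$

**Discussion of the Result:** Take $B=1$. Relative to (1), the first term gains a factor $\log NT$ and the second gains $\sqrt d(\log NT)^{5/2}$. The factor $L/\kappa^2$ becomes $1/\kappa$ in the first term and disappears from the second. Remark D.3 shows that $1/\kappa$ cannot be improved in general.

## 5 RATIO-MATCHMAKING

### 5.1 High-level Intuitions behind RATIO-MATCHMAKING

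Suppose that strengths are known to precision $\epsilon$. Sorting splits the players into about $1/\epsilon$ groups, within which each pair costs about $\epsilon$. If a group has $N\epsilon>1$ players, pairing geometric neighbors saves a further factor $(N\epsilon)^{1/d}$. A round should therefore cost $\psi_d(N\epsilon)$, where

$$\psi_d(s)=\min(s,s^{1-1/d}).$$

Improving the precision takes about $\Gamma/\epsilon^2$ comparisons, each costing $\epsilon$. The two totals balance at $\epsilon_*=\Gamma/\mathcal R_1$. Indeed, substitution in (2) gives

$$\mathcal R_1=\Gamma/\epsilon_*=T\psi_d(N\epsilon_*).\tag{4}$$

The term $\mathcal R_2$ pays for rounds that introduce new directions. To keep the players as far apart as possible, such a round must use about $\ell$ of the $d$ dimensions.

From now on $B=1$ and $\lambda=\Gamma$. Define the information of a matching by

$$I_\theta(M)=\frac1T+\frac{\kappa^2P_\theta(M)+h(M)}\Gamma+\frac{\Gamma\,\tau(M)}d.$$

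**Algorithm 2** RATIO-MATCHMAKING. In round $t$:

1. Choose, measurably, a distribution $q_t$ on perfect matchings that minimizes
$$\max_{\|\theta\|\le1}\frac{\mathbb E_{M\sim q}\,\mathrm{reg}_\theta(M)}{\mathbb E_{M\sim q}\,I_\theta(M)}.\tag{5}$$
2. Play $M_t\sim q_t$ and apply (3).

### 5.2 Theoretical Analysis

**Theorem 5.1.** *Under Assumption 4.2 with $B=1$, even for adaptively chosen features, Algorithm 2 satisfies*

$$\mathbb E[R_T]\lesssim\kappa^{-1}(\mathcal R_1+\mathcal R_2).$$

**Ideas of Proof:** By Lemma 4.4, the total expected information is at most $8$. The theorem then follows from a statement about a single round.

**Lemma 5.2.** *For every $\|w\|\le1$, every $V\succeq\Gamma I$ and every even set of at most $2N$ players, the minimum of (5) is $\lesssim\kappa^{-1}(\mathcal R_1+\mathcal R_2)$.*

By duality, it suffices to build one good matching for each prior on $\theta$. We first choose pairs whose information pays for their cost. If these run out, the remaining players are tightly clustered and cheap to match. Otherwise the round is highly informative, and we pair players who are close in the directions that the round already reveals.

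**Discussion:** For $d=4$ and $T\asymp N^{3/4}$, the regret is $\tilde O(N^{6/7})$. In comparison, (1) is $\tilde O(N)$ and $\sqrt{dNT}\asymp N^{7/8}$. Under Assumption 4.2, an $\Omega(\sqrt{dK})$ lower bound therefore needs a restriction on the horizon. El Ferchichi et al. (2026) impose one in their Lemma F.2, although their Theorem 5.3 does not display it.

**Lower Bound:** Suppose also that $F'$ is Lipschitz on $[-1,1]$. Since $F\ge\kappa$ there, $(\log F)'$ is $\beta$-Lipschitz on $[-1,1]$ for some finite $\beta>0$.

**Theorem 5.3.** *There is $c_\beta>0$, depending only on $\beta$, such that $\mathfrak R\ge c_\beta(\mathcal R_1+\mathcal R_2)$ for all $d,N\ge2$ and $T\ge1$. The hard instances have $k_t=N$ in every round.*

For $\mathcal R_1$, fresh random players force a large cost as long as the posterior is spread out, and shrinking the posterior is itself costly. For $\mathcal R_2$, we place well-separated players in fresh coordinates.

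## 6 CONCLUSION

The minimax regret of contextual matchmaking on the unit ball has order $\mathcal R_1+\mathcal R_2$. It follows the usual square-root law for long horizons and has dimension-dependent exponents for large populations. We have not optimized the constants of Section 5. It remains open to attain the full rate in polynomial time, and to find the exact dependence on a large norm bound $B$.

## References

N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

S. Bae and D. Lee. Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161, 2026.

V. Bengs, A. Saha, and E. Hüllermeier. Stochastic contextual dueling bandits under linear stochastic transitivity models. *ICML*, 2022.

Y. Cai et al. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.

A. Carpentier, C. Vernade, and Y. Abbasi-Yadkori. The elliptical potential lemma revisited. Preprint, 2020.

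B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 1989.

H. El Ferchichi, M. Lerasle, and V. Perchet. Active ranking and matchmaking, with perfect matchings. *ICML*, 2024.

H. El Ferchichi, M. Lerasle, and V. Perchet. Contextual ranking and matching. Optimal regret under LST. *AISTATS*, 2026.

L. Faury, M. Abeille, K.-S. Jun, and C. Calauzènes. Jointly efficient and optimal algorithms for logistic bandits. *AISTATS*, 2022.

D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

Y. Han et al. Sequential batch learning in finite-action linear contextual bandits. arXiv:2004.06321, 2020.

B. Kulis and P. Bartlett. Implicit online learning. *ICML*, 2010.

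T. Lattimore and C. Szepesvári. Exploration by optimisation in partial monitoring. *COLT*, 2020.

Y. Li, Y. Wang, and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*, 2019.

H. Qin and C. Zhang. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686, 2026.

P. Rusmevichientong and J. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research*, 2010.

D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *NeurIPS*, 2014.

A. Saha. Optimal algorithms for stochastic contextual preference bandits. *NeurIPS*, 2021.

K. Supowit, E. Reingold, and D. Plaisted. The travelling salesman problem and minimum matching in the unit square. *SIAM Journal on Computing*, 1983.

# Supplementary Materials

## A Technical Lemmas

### A.1 Matching

*Proof of Lemma 4.1.* For a level $s$, let $\chi_i=\mathbb 1\{\langle\theta,x_i\rangle>s\}$. The cost of a matching is the integral over $s$ of the number of its pairs with unequal labels. For every perfect matching, this number has the parity of $\sum_i\chi_i$.

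Let $D(s)$ count the indices with $(\chi_i,\chi_{i+1})=(1,0)$. The sequence $\chi$ changes value at most $2D(s)+1$ times, so $M_\emptyset$ has at most that many unequal pairs. By parity, it has at most $2D(s)$ more than an optimal matching. Since $\int D=\sum_i(b_i)_-$, the claim holds for $S=\emptyset$.

For a run $i,\dots,j$, the pair $\{i-1,j+2\}$ costs at most $\sum_{l=i-1}^{j+1}|b_l|$. The odd-indexed terms are the costs of the removed pairs. Hence the run adds at most $2(|b_i|+|b_{i+2}|+\dots+|b_j|)$. ∎

**Lemma A.1.** *Let $n$ points have diameter at most $D$ in a seminorm on $\mathbb R^d$. They have a matching of total length at most $6Dn^{1-1/d}$ that omits at most one point.*

*Proof.* Pass to the quotient by the kernel. If $m\ge2$ of the points have minimum distance $\eta>0$, comparing volumes gives $m\le(1+2D/\eta)^d\le(3D/\eta)^d$. Repeatedly removing a closest pair therefore costs at most $\sum_{m\le n}3Dm^{-1/d}\le6Dn^{1-1/d}$. ∎

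**Lemma A.2.** *Let $S$ be a linear map on $\mathbb R^d$, and let $\bar\sigma$ be the mean of its $r\le d$ largest singular values. Among $n\ge4^r$ points of the unit ball, two satisfy*

$$\|S(x-x')\|\le8\bar\sigma n^{-1/r}+2\bar\sigma\mathbb 1\{r<d\}.$$

*Proof.* Let $S_r$ be the truncation of $S$ to its top singular values $\sigma_1,\dots,\sigma_r$. Suppose that the images under $S_r$ have minimum distance $2\eta>0$. The $r$-dimensional open balls of radius $\eta$ around them are disjoint, and they lie in an ellipsoid with semi-axes $2(\sigma_i+\eta)$. Thus

$$n\le\prod_{i\le r}2(1+\sigma_i/\eta)\le(2+2\bar\sigma/\eta)^r.$$

Since $n^{1/r}\ge4$, we get $\eta\le4\bar\sigma n^{-1/r}$. Finally, $\|S-S_r\|_{\rm op}\le\bar\sigma\mathbb 1\{r<d\}$. ∎

### A.2 Estimation

For a matching $M$ with at most $k$ pairs and $V\succeq\lambda I$, put

$$A=\sum_{e\in M}z_ez_e^\top,\quad\tilde A=V^{-1/2}AV^{-1/2},\quad G=\tilde A(I+\tilde A)^{-1},\quad u=\|\tilde A\|_{\rm op}.$$

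With $\Delta=w-\theta$, we have $P_\theta=\|V^{1/2}\Delta\|_G^2$, $\tau=\operatorname{tr}(V^{-1}G)$ and $h=\log\det(I+\tilde A)$. None of $P_\theta,h,\tau,u$ decreases when a pair is added. Moreover,

$$\|\Delta\|_A^2\le(1+u)P_\theta,\qquad\frac u{1+u}\le\operatorname{tr}G\le h,\qquad\log(1+u)\le h,\tag{6}$$

$$1+u\le2+4k\min(\tau,1/\lambda).\tag{7}$$

Diagonalizing $\tilde A$ gives (6). For (7), let $v$ be a unit top eigenvector of $\tilde A$. Since $\|A\|_{\rm op}\le4k$, we have $u\le4k\,v^\top V^{-1}v\le4k/\lambda$. Also,

$$4k\tau\ge\frac{u}{1+u}\,4k\,v^\top V^{-1}v\ge\frac{u^2}{1+u}\ge u-1.$$

*Proof of Lemma 4.4.* The first two bounds telescope, using $\operatorname{tr}V_{T+1}\le d\lambda+4NT$.

Let $\Delta_t=w_t-\theta^*$ and $\zeta_t=\kappa^{-1}\sum_{e\in M_t}(Y_e-F(\langle\theta^*,z_e\rangle))z_e$. The optimality condition of (3), tested at $\theta^*$, together with $F'\ge\kappa$, gives

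$$\|\Delta_{t+1}\|^2_{V_{t+1}}\le\langle V_t\Delta_t+\zeta_t,\Delta_{t+1}\rangle.$$

Hence $\|\Delta_{t+1}\|_{V_{t+1}}\le\|V_t\Delta_t+\zeta_t\|_{V_{t+1}^{-1}}$. Given the past, the features and $M_t$, the centered outcomes are independent with variance at most $1/4$. So the conditional expectation of $\|\Delta_{t+1}\|_{V_{t+1}}^2$ is at most

$$\|V_t\Delta_t\|^2_{V_{t+1}^{-1}}+\frac{\operatorname{tr}G}{4\kappa^2}\le\|\Delta_t\|_{V_t}^2-P_t+\frac{h_t}{4\kappa^2}.$$

Sum over $t$ and use $\|\Delta_1\|_{V_1}^2\le\lambda B^2$. ∎

To bound $\mathcal H$ we use $\log(1+x)\ge x/(1+x)$, which gives, for $x>0$,

$$\log\Big(1+\frac{4x^2}{\log(1+x)}\Big)\le2\log(1+2x)\le4\log(1+x).\tag{8}$$

## B Proof of Theorem 4.3

**Lemma B.1.** *Let $\|w\|,\|\theta\|\le B$, and draw $M$ by steps 1–3 of Algorithm 1 with parameter $\epsilon>0$. Then*

$$\mathbb E\,\mathrm{reg}_\theta(M)\le k\epsilon+\mathbb E\Big[6\sqrt{k(1+u)P_\theta}+\frac{P_\theta+h/\kappa^2}\epsilon\Big].$$

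*Proof.* Let $X=\|\Delta\|_A^2$, so that $\sum_{e\in M}|\langle\Delta,z_e\rangle|\le\sqrt{kX}$. Each pair $\{i,i+1\}$ is played with probability at least $p_i$. For odd $i$, this holds because $U>1/2$ gives $S=\emptyset$. We bound the terms of Lemma 4.1.

Since $|b_i|\le a_i+|a_i-b_i|$ and $p_ia_i\le\epsilon/2$,

$$2\,\mathbb E\sum_{i\in S}|b_i|\le k\epsilon+2\,\mathbb E\sqrt{kX}.$$

If $a_i\le\epsilon$, then $p_i=1/2$. As $(b_i)_-\le|a_i-b_i|$,

$$2\sum_{i:a_i\le\epsilon}(b_i)_-\le4\,\mathbb E\sqrt{kX}.$$

If $a_i>\epsilon$, then $p_ia_i=\epsilon/2$. With $Z=4\sum_{i:\{i,i+1\}\in M}a_i(b_i)_-$, this gives

$$2\sum_{i:a_i>\epsilon}(b_i)_-\le\mathbb E[Z]/\epsilon.$$

Now $4a_i(b_i)_-\le(a_i-b_i)^2$ gives $Z\le X$, and $\sum_ia_i\le2B$ gives $Z\le16B^2\le\kappa^{-2}$. By (6),

$$Z\le\frac X{1+u}+\frac{u}{\kappa^2(1+u)}\le P_\theta+\frac h{\kappa^2}.$$

Add the three bounds and use $X\le(1+u)P_\theta$. ∎

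By (8) with $x=\kappa B\sqrt{NT}/d$, we have $\mathcal H/\kappa^2\le4\lambda B^2$. Lemma 4.4 then gives $\mathbb E\sum_tP_t\le2\lambda B^2$. Since $\epsilon_t$ is nonincreasing, the first and last terms of Lemma B.1 sum to at most

$$4B\sqrt{\lambda K}+6\lambda B^2/\epsilon_T=7B\sqrt{\lambda K}.$$

By (7) and Lemma 4.4, $\sum_tk_t(1+u_t)\le2K+4N^2\min(d,T)/\lambda$. By Cauchy–Schwarz, the middle terms sum to at most

$$6\sqrt{2\lambda B^2\big(2K+4N^2\min(d,T)/\lambda\big)}\le12B\sqrt{\lambda K}+17BN\sqrt{\min(d,T)}.$$

Adding the two bounds proves the theorem. ∎

## C Proof of Theorem 5.1

With $\lambda=\Gamma$, (8) gives $\mathcal H\le4\Gamma$. By Lemma 4.4, $\mathbb E\sum_tI_{\theta^*}(M_t)\le7+\kappa^2\le8$. It remains to prove Lemma 5.2.

Write $P=\kappa^2P_\theta$ and $\mathcal I=I_\theta$. The definition of $I_\theta$ gives

$$\sqrt P\le\sqrt{\Gamma T}\,\mathcal I,\qquad\sqrt{P\tau}\le\sqrt d\,\mathcal I.\tag{9}$$

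### C.1 Long Horizons

Suppose that $T\ge N\Gamma$. Apply Lemma B.1 with $\epsilon=\kappa^{-1}\sqrt{\Gamma/(NT)}$. By (7) and (9), the resulting distribution has ratio

$$\lesssim\kappa^{-1}\big(\sqrt{\Gamma NT}+N\sqrt{\min(d,T)}\big).$$

Since $T\ge N$ and $\Gamma\gtrsim\min(d,\sqrt{NT})$, we have $N\min(d,T)\lesssim\Gamma T$. So the ratio is $\lesssim\mathcal R_1/\kappa$.

### C.2 Duality

Now suppose that $T<N\Gamma$. Then $T\le N^3$, and (4) gives $(N\epsilon_*)^{2-1/d}=N\Gamma/T\in[1,N^{3/2}]$. Hence $1/N\le\epsilon_*\le1$. If $N<2^{20}$, every ratio is at most $2NT\lesssim1\le\mathcal R_2$. So assume that $N\ge2^{20}$, and set

$$r=\min\big(d,\lfloor\tfrac1{20}\log_2N\rfloor\big).$$

Then $r\asymp\ell$ and $4^r\le N^{1/10}$. If $r<d$, we also have $N^{1/d}\lesssim1$.

Fix a distribution $\pi$ on the unit ball. Define

$$\Sigma=\kappa^2\mathbb E_\pi[\Delta\Delta^\top],\qquad\rho(z)=|\langle w,z\rangle|+\|z\|_\Sigma,\qquad\rho(M)=\sum_{e\in M}\rho(z_e).$$

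Then $\rho(z)\le3\|z\|$ and $\mathbb E_\pi\mathrm{reg}_\theta(M)\le\rho(M)/\kappa$. From here on, $P$ and $\mathcal I$ denote their averages under $\pi$, which still satisfy (9). We will find a perfect matching with

$$\rho(M)\lesssim(\mathcal R_1+\mathcal R_2)\,\mathcal I(M).\tag{10}$$

This suffices. There are finitely many matchings, and $\mathrm{reg}_\theta(M)-C\kappa^{-1}(\mathcal R_1+\mathcal R_2)I_\theta(M)$ is continuous on the compact ball. For a large absolute $C$, (10) and the minimax theorem give a distribution on matchings under which this expression has nonpositive mean for every $\theta$.

### C.3 Two Constructions

Both lemmas apply to any even set of at most $2N$ players. We call $\langle w,x\rangle$ the predicted strength. Note that $\|z_e\|^2_{V^{-1}}\le4$, because $\Gamma\ge1$.

**Lemma C.1.** *Let $1/N\le\epsilon\le1$ and $\bar u\ge1$. There is a matching $M$ that is perfect or has $u(M)>\bar u$, and that satisfies*

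$$\rho(M)\lesssim(N\epsilon)^{1-1/d}+\bar uP(M)/\epsilon.$$

*Proof.* Repeatedly add a pair of free players with $\|z\|_\Sigma\ge\max(\epsilon,|\langle w,z\rangle|)$. Stop when $u>\bar u$ or no such pair remains. At that point $u\le\bar u+4$. Each added pair has $\rho(z)\le2\|z\|_\Sigma^2/\epsilon$, so by (6) these pairs have total length at most $2(\bar u+5)P/\epsilon$. If $u>\bar u$, we are done.

Otherwise, cut $[-1,1]$ into $m\le3/\epsilon$ intervals of length at most $\epsilon$, and group the free players by predicted strength. Each group has $\rho$-diameter at most $2\epsilon$. If the group sizes are $n_i$, Lemma A.1 matches within groups at total length at most

$$12\epsilon\sum_in_i^{1-1/d}\le12\epsilon\,m^{1/d}(2N)^{1-1/d}\lesssim(N\epsilon)^{1-1/d}.$$

At most $m$ players remain. Pair them consecutively in predicted order. Each such pair has $\rho(z)\le2|\langle w,z\rangle|+\epsilon$, so these pairs contribute at most $7\le7(N\epsilon)^{1-1/d}$. ∎

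**Lemma C.2.** *For every integer $m\ge1$, there is a perfect matching $M$ with*

$$\rho(M)\lesssim1+\sqrt{NP}+\frac{m^{1/d}N^{1-1/d}}r\Big(\nu+\frac1m\Big)+m4^r\nu,$$

*where $\nu=\sqrt{P\min(\tau,r/\Gamma)}$ and $P,\tau$ are evaluated at $M$.*

*Proof.* We add pairs one at a time. For the current partial matching $M'$, with its matrix $G$ from Section A.2, write

$$\Sigma^{1/2}z=\Sigma^{1/2}VV_{M'}^{-1}z+Qz,\qquad Q=(\Sigma^{1/2}V^{1/2}G^{1/2})(G^{1/2}V^{-1/2}).$$

By the Sherman–Morrison formula, adding a pair with contrast $z$ increases $P$ by

$$\frac{\|\Sigma^{1/2}VV_{M'}^{-1}z\|^2}{1+\|z\|^2_{V_{M'}^{-1}}}\ge\frac15\|\Sigma^{1/2}VV_{M'}^{-1}z\|^2.$$

So, however the pairs are chosen, the norms of the first components sum to at most $\sqrt{5NP(M)}$. It remains to control $|\langle w,z\rangle|+\|Qz\|$.

The first factor of $Q$ has squared Frobenius norm $P(M')$. The second has squared Frobenius norm $\tau(M')$ and operator norm at most $\Gamma^{-1/2}$. Thus $Q$ has nuclear norm at most $\sqrt{P(M')\tau(M')}$ and Frobenius norm at most $\sqrt{P(M')/\Gamma}$. By monotonicity, its top $r$ singular values sum to at most the final value $\nu$.

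Cut $[-1,1]$ into $m$ equal intervals, and group the players by predicted strength. Suppose that a group has $n\ge4^r$ free players $x_1,\dots,x_n$. With $D=(I+m^2ww^\top)^{-1/2}$, the points $D^{-1}(x_i-x_1)/\sqrt8$ lie in the unit ball. The top $r$ singular values of the map $y\mapsto(\langle w,Dy\rangle,QDy)$ sum to at most $\|Dw\|+\nu\le1/m+\nu$. Lemma A.2 therefore gives a pair with

$$|\langle w,z\rangle|+\|Qz\|\lesssim\frac{\nu+1/m}{r}\,n^{-1/d}.$$

When $r<d$, this uses $n^{1/d}\lesssim1$. Add the pair, update $Q$, and repeat. The factors $n^{-1/d}$ sum to at most $2m^{1/d}(2N)^{1-1/d}$ over all groups.

At most $m4^r$ players remain. Pair them consecutively in predicted order. Their predicted gaps sum to at most $2$, and each pair has $\|Qz\|\le2\nu$. ∎

### C.4 Proof of (10)

We apply the constructions successively to the players still free, always with the same $(w,V,\Sigma)$. By monotonicity, each bound remains valid when $P,h,\tau,\nu$ are evaluated at the final matching. By (9),

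$$N^{1-1/d}\nu/r\le N^{1-1/d}\sqrt{\min(d,rT)}\,\mathcal I/r\lesssim\mathcal R_2\mathcal I.\tag{11}$$

First apply Lemma C.1 with $\epsilon=\epsilon_*$ and $\bar u=1$. By (4), this contributes $\lesssim\mathcal R_1(1/T+P/\Gamma)\le\mathcal R_1\mathcal I$. If the matching is perfect, we are done. Otherwise $h\ge\log2$, and so

$$1+P\lesssim\Gamma\mathcal I.\tag{12}$$

**Case $r<d$.** Finish by Lemma C.2 with $m=\lceil\sqrt N\rceil$. Here $N^{1/d}\lesssim1$ and $m4^r\le2N^{3/5}\lesssim N^{1-1/d}/r$. Thus (11) covers the terms containing $\nu$. By (4) and (12), the other terms are

$$\lesssim\sqrt{N(1+P)}\le N\epsilon_*+(1+P)/\epsilon_*\lesssim\mathcal R_1\mathcal I.$$

**Case $r=d$.** Now $\mathcal R_2=N^{1-1/d}/\sqrt d$ and $\Gamma\lesssim d\log N\lesssim\log^2N$. Apply Lemma C.1 again, with $\epsilon=N^{-1/8}$ and $\bar u=N^{1/8}$. Since $1-1/d\ge1/2$, this contributes

$$\lesssim N^{1-1/d}N^{-1/16}(1+P)\lesssim\mathcal R_2(1+P)/\Gamma\lesssim\mathcal R_2\mathcal I.$$

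If players remain, then $h\ge\frac18\log N$, and so $\mathcal I\gtrsim1/d$.

If $d=2$, finish by Lemma A.1, which contributes $\lesssim\sqrt N\lesssim\mathcal R_2\mathcal I$.

If $d\ge3$, finish by Lemma C.2 with $m=d$. We have $m^{1/d}\le2$ and $d4^d\lesssim N^{2/3}/d$, so (11) again covers the terms containing $\nu$. The other terms satisfy

$$1+\sqrt{NP}\lesssim\sqrt N(1+P)\lesssim\frac{\mathcal R_2(1+P)}\Gamma\lesssim\mathcal R_2\mathcal I,\qquad\frac{N^{1-1/d}}{d^2}\le\frac{\mathcal R_2}d\lesssim\mathcal R_2\mathcal I.$$

This proves (10), Lemma 5.2 and Theorem 5.1. ∎

## D Proof of the Lower Bound

Each instance below is drawn before play, so its Bayesian regret is a lower bound on $\mathfrak R$. Unused coordinates, and all features in unused rounds, are zero. Pairing consecutive strengths shows that the optimal cost of a round is at most the range of the strengths.

### D.1 The Cost of Learning

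**Lemma D.1.** *Let $1\le n\le d-1$ and $1\le J\le T$ be integers, let $\epsilon>0$, and put $\psi=\psi_{n+1}(N\epsilon)$. If*

$$2^J\sqrt n\,\epsilon\le1/80\qquad\text{and}\qquad\beta\epsilon T\psi\le nJ,\tag{13}$$

*then $\mathfrak R\gtrsim T\psi$.*

*Proof.* Since $\epsilon\le1$, we have $\psi\ge\epsilon\sqrt N$ and $\psi\ge\min(1,N\epsilon)$.

**Construction.** Let $\Theta$ be the ball of radius $1/2$ in $\mathbb R^n$, and let $\sigma_j=2^{-j}/(20\sqrt n)$. Draw $\vartheta$ from $\mathcal N(0,\sigma_0^2I)$ conditioned on $\Theta$, and set $\theta^*=(1/2,\vartheta)$.

There are $J$ stages of $T_0=\lfloor T/J\rfloor$ rounds each, so $JT_0\ge T/2$. At the start of stage $j$, reveal the hint $\vartheta+\sigma_j\zeta_j$, where the $\zeta_j$ are independent standard Gaussian vectors. Let $\bar\vartheta_j$ be the projection of this hint onto $\Theta$.

A *random player* in stage $j$ is built from fresh independent variables $s$ and $g$, whose laws are specified below. We will always have $|s|\le1/4$, with $g$ rotation invariant and $\|g\|\le1$. The player's feature is

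$$x=(2s-2\langle\bar\vartheta_j,y\rangle,\ y),\qquad y=\epsilon g/\sigma_j.$$

Its strength is $s+\xi$, where $\xi=\langle\vartheta-\bar\vartheta_j,y\rangle$. By (13), $\|y\|\le1/4$. Hence $\|x\|\le1$, and the strength lies in $[-1/2,1/2]$ for every $\vartheta\in\Theta$. Since $\|\vartheta-\bar\vartheta_j\|\le\sigma_j\|\zeta_j\|$, rotation invariance gives

$$\mathbb E\xi^2\le\epsilon^2,\qquad\mathbb E\xi^4\le3\epsilon^4.\tag{14}$$

**Spread of the posterior.** Let $\mathcal G_t$ contain the learner's random seed, the hints so far, and the player variables and outcomes of earlier rounds. Let $p_t$ be the density of $\vartheta$ given $\mathcal G_t$, and write $\mathbb P_t,\mathbb E_t$ for integration against it. The variables of the current players are independent of $(\vartheta,\mathcal G_t)$, so observing them leaves $p_t$ unchanged.

For a pair $e$, let $y_e$ be the difference of its two vectors $y$. For $t$ in stage $j$, set

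$$H_t=2\sigma_j^{-2}I+\beta\sum_{t'<t}\sum_{e\in M_{t'}}y_ey_e^\top.$$

The Gaussian factors of $p_t$ have total precision $\sum_{i=0}^j\sigma_i^{-2}\le2\sigma_j^{-2}$. Each outcome contributes a factor $F(\pm b)$, where $b\in[-1,1]$ is affine in $\vartheta$ with slope $y_e$. Therefore, whenever $\vartheta\pm v\in\Theta$,

$$p_t(\vartheta+v)\,p_t(\vartheta-v)\ge e^{-\|v\|_{H_t}^2}p_t(\vartheta)^2.\tag{15}$$

Let $\mathcal A_t$ be the event that $\mathbb P_{t'}(\|\vartheta\|\le1/4)\ge1/2$ for all $t'\le t$. Markov's inequality gives $\mathbb P(\|\vartheta\|>1/4)\le1/25$, so Doob's maximal inequality gives $\mathbb P(\mathcal A_t^c)\le2/25$. On $\mathcal A_t$, every affine function $b(\vartheta)$ with slope $y$ satisfies

$$\mathbb P_t(|b|\ge\omega/2)\ge1/4\quad\text{and hence}\quad\mathbb E_t|b|\ge\omega/8,\qquad\text{where }\omega=\|y\|_{H_t^{-1}}.\tag{16}$$

To prove this, assume that $\omega>0$ and let $v=H_t^{-1}y/\omega$. Then $\|v\|_{H_t}=1$, $\|v\|\le1/4$ and $\langle v,y\rangle=\omega$. Let $E=\{\|\vartheta\|\le1/4,\ |b|<\omega/2\}$. The sets $E+v$ and $E-v$ are disjoint subsets of $\Theta\cap\{|b|\ge\omega/2\}$. By (15), their total mass is at least $2e^{-1/2}\mathbb P_t(E)\ge\mathbb P_t(E)$. Also $\mathbb P_t(E)\ge1/2-\mathbb P_t(|b|\ge\omega/2)$, and (16) follows.

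**Large populations.** Let $\alpha=3200^{-2}$ and $N_0=(8/\alpha)^4$, and suppose that $N\ge N_0$. Every round has $2N$ independent random players. Take $g$ uniform in the unit ball and $s$ uniform on $[0,W]$, where $W=\alpha\min(1,N\epsilon)$. Put

$$\eta=\frac1{400}\Big(\frac{W\epsilon^n}N\Big)^{1/(n+1)},\qquad\text{so that}\qquad\frac{\sqrt\alpha}{400}\psi\le N\eta\le\psi.$$

Let $\mathcal C_j$ be the learner's expected cost in stage $j$, and let $\mathcal C=\sum_j\mathcal C_j$. We claim that

$$\mathcal C\ge JT_0N\eta/4.\tag{17}$$

If $\mathcal C>nJ/(\beta\epsilon)$, this follows from (13). Assume otherwise.

We track $\operatorname{tr}H_t^{1/2}$. By concavity of $H\mapsto\operatorname{tr}H^{1/2}$, the pairs of a round in stage $j$ increase it by at most

$$\frac\beta2\sum_{e\in M_t}y_e^\top H_t^{-1/2}y_e\le\frac{\beta\epsilon}{\sigma_j}\sum_{e\in M_t}\|y_e\|_{H_t^{-1}}.$$

On $\mathcal A_t$, (16) bounds this by $8\beta\epsilon\sigma_j^{-1}\mathbb E_tC_{\theta^*}(M_t)$. The start of stage $j$ adds at most $\sqrt2n/\sigma_j$. The events $\mathcal A_t$ decrease, so for $t$ in stage $j$,

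$$\mathbb E\big[\mathbb 1_{\mathcal A_t}\sigma_j\operatorname{tr}H_t^{1/2}\big]\le2\sqrt2n+8\beta\epsilon\sum_{i\le j}2^{i-j}\mathcal C_i.$$

The average of the right side over the stages is at most $19n$. Call round $t$ *hard* if $\mathcal A_t$ holds and $\sigma_j\operatorname{tr}H_t^{1/2}\le50n$. This event is $\mathcal G_t$-measurable. By Markov's inequality, the expected fraction of hard rounds is at least $1-2/25-19/50>1/2$.

Condition on $\mathcal G_t$ in a hard round. The AM–GM inequality gives $\det(\sigma_jH_t^{1/2})\le50^n$. Call a pair *cheap* if its signed gap $b$ has $\mathbb E_t|b|\le\eta$. A cheap pair satisfies two conditions:

- By (16), $\|y-y'\|_{H_t^{-1}}\le8\eta$. Comparing volumes, this has probability at most $(400\eta/\epsilon)^n$.
- It has $|\mathbb E_tb|\le\eta$. Given $y$ and $y'$, the mean $\mathbb E_tb$ is $s-s'$ plus a constant, so this has conditional probability at most $2\eta/W$.

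There are at most $2N^2$ candidate pairs, so the expected number of cheap ones is at most $2N^2(2\eta/W)(400\eta/\epsilon)^n=N/100$. Whichever matching is chosen, a hard round therefore has expected cost at least $N\eta/2$. This proves (17).

By (14), the expected optimal cost of a round is at most

$$W+2\,\mathbb E\max_i|\xi_i|\le W+2(6N)^{1/4}\epsilon\le(\alpha+4N^{-1/4})\psi\le\tfrac32\alpha\psi.$$

On the other hand, $N\eta/4\ge\sqrt\alpha\psi/1600=2\alpha\psi$. So the regret is at least $JT_0\alpha\psi/2\gtrsim T\psi$.

**Small populations.** Suppose that $2\le N<N_0$, so that $\psi\asymp\epsilon$. Each round has $2N-3$ players with feature $(1,0)$, one with $(-1,0)$, one with $(0,0)$, and one random player. Take $g$ uniform on the unit sphere and $s$ uniform on $[-21\epsilon,21\epsilon]$. By (13), $|s|\le1/4$.

Let $b=s+\xi$ be the strength of the random player. If the player with feature $(-1,0)$ meets the zero player, the matching costs $1-b$. If it meets the random player, the cost is $1+b$. Otherwise the cost is at least $1$. So every matching has posterior expected regret at least $\min(\mathbb E_tb_+,\mathbb E_tb_-)$.

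Only one pair per round has $y_e\ne0$, and (13) gives $\beta\epsilon^2T_0\le n$. Thus

$$\sigma_j^2\operatorname{tr}H_t\le2n+\beta\epsilon^2T_0\sum_{i\le j}4^{i-j}\le4n.$$

With probability at least $0.9$, we have $\sigma_j^2\|g\|^2_{H_t}\le40$. In that case $\omega=\|y\|_{H_t^{-1}}$ lies in $[\epsilon/7,\epsilon]$, because $\|g\|_{H_t}\|g\|_{H_t^{-1}}\ge1$.

Let $m$ be a posterior median of $\xi$ given $g$. Since $|m|\le2\mathbb E_t|\xi|$, (14) gives $|m|\le20\epsilon$ with probability at least $0.9$. These two events and $\mathcal A_t$ hold together with probability at least $0.7$, and they are independent of $s$.

On their intersection, (16) applied to $\xi-m$ puts posterior mass at least $1/8$ on one of $\{\xi\ge m+\omega/2\}$ and $\{\xi\le m-\omega/2\}$. Consider the first case, the other being symmetric. With probability at least $1/1176$, we have $-s\in[m+\omega/8,m+3\omega/8]$. Then

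$$\mathbb P_t(b\ge\omega/8)\ge1/8,\qquad\mathbb P_t(b\le-\omega/8)\ge1/2,$$

and the posterior expected regret is at least $\omega/64$. Each of the $JT_0$ rounds thus contributes $\gtrsim\epsilon\gtrsim\psi$. ∎

### D.2 The Cost of New Directions

**Lemma D.2.** *There is an absolute constant $N_1$ such that $\mathfrak R\gtrsim\mathcal R_2$ whenever $N\ge N_1$.*

*Proof.* Let $r=\lfloor\ell\rfloor$ and $m=\min(T,\lfloor d/r\rfloor)$. Draw $\theta^*$ uniformly from $\{\pm1/\sqrt{mr}\}^{mr}$. By a volume argument, the unit ball of $\mathbb R^r$ contains $2N$ points at mutual distance at least $(2N)^{-1/r}\gtrsim N^{-1/d}$. In round $t\le m$, place these points in the $t$-th block of $r$ coordinates.

That block of $\theta^*$ is independent of $M_t$. Khinchine's inequality gives $\mathbb E|\langle\theta^*,z\rangle|\ge\|z\|/\sqrt{3mr}$ for each fixed $z$ in the block. The expected cost of the round is therefore $\gtrsim N^{1-1/d}/\sqrt{mr}$.

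The optimal cost is at most $2\sqrt r/\sqrt{mr}$. For large $N$ this is less than half of the expected cost, since $r\le\log_2N$ and $N^{1-1/d}\ge\sqrt N$. Summing over $m$ rounds gives regret $\gtrsim N^{1-1/d}\sqrt{m/r}\asymp\mathcal R_2$. ∎

### D.3 Proof of Theorem 5.3

Set

$$n=\min(d-1,\lfloor\sqrt{NT}\rfloor),\quad x=\sqrt{NT}/n\ge1,\quad J_0=1+\lfloor\tfrac14\log_2x\rfloor,\quad J=\min(J_0,T).$$

Then $\Gamma\asymp n\log(1+x)\asymp nJ_0$. Since $N\Gamma/T\le(nx)^3$ and $d^{3/(4d-2)}\le2$,

$$\sqrt n\,\epsilon_*=\sqrt{\frac{n\Gamma}{NT}}\max\Big(1,\frac{N\Gamma}T\Big)^{\frac1{4d-2}}\lesssim\sqrt{\frac{\log(1+x)}x}\lesssim x^{-1/4}\lesssim2^{-J}.$$

Suppose that $J_0\le T$ or $N<N_1$. As $J_0\le1+\frac18\log_2(NT)$, either condition gives $nJ\asymp\Gamma$. Take $\epsilon=c\,\epsilon_*$, where $c\le1$ is small and depends only on $\beta$. The display above gives the first condition of (13). The second follows from (4):

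$$\beta\epsilon T\psi_{n+1}(N\epsilon)\le\beta c\,\epsilon_*T\psi_d(N\epsilon_*)=\beta c\,\Gamma\le nJ.$$

Either $n+1=d$ or $n+1>\sqrt N$. Since $\epsilon\le1$, in both cases $\psi_{n+1}(N\epsilon)\gtrsim\psi_d(N\epsilon)\ge c\,\psi_d(N\epsilon_*)$. Lemma D.1 now gives $\mathfrak R\gtrsim c\,\mathcal R_1$.

If $N\ge N_1$ and $J_0\le T$, this bound and Lemma D.2 prove the theorem. Two cases remain.

- If $N<N_1$, then $1\le\Gamma\le\sqrt{NT}$ gives $\mathcal R_2\lesssim\sqrt T\lesssim\mathcal R_1$. So the bound by $\mathcal R_1$ suffices.
- If $N\ge N_1$ and $J_0>T$, then $T\lesssim\log N$. Note that $\mathcal R_2\ge N^{1-1/d}/\sqrt\ell$. For $d\ge5$, we have $\mathcal R_1\le(NT)^{3/4}\lesssim\mathcal R_2$. For $d\le4$, we have $\Gamma\lesssim\log N$ and $\mathcal R_1\le T(N\Gamma)^{3/7}\lesssim\mathcal R_2$. So Lemma D.2 suffices. ∎

**Remark D.3.** Let $F(b)=1/2+\kappa b$ on $[-2,2]$, with $\kappa\le1/4$. Then $\beta=16\kappa^2$ is valid. Fix $d$ and $N$, and take $n=d-1$, $J=\lfloor\frac14\log_2T\rfloor$ and $\epsilon=\sqrt{nJ/(\beta NT)}$. For all large $T$, we have $N\epsilon\le1$ and (13) holds. Lemma D.1 gives $\mathfrak R\gtrsim\kappa^{-1}\sqrt{dNT\log T}$, which matches Theorem 4.3 up to an absolute constant.
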